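\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Shrinking control layers for a degenerate heat equation with
time-dependent conductivity:\\ anomalous costs and a square-Dini threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $u_t=(x^\alpha u_x)_x$, $0<\alpha<2$, null controls supported in
$(1-\ep,1)$ cost $\ep^{-3/2}$ and can be made to converge to a boundary
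control. We let the conductivity depend on time near $x=1$, where it stays
between two positive constants and is smooth for $x<1$. The exponents $q$ for
which the cost can then have order $\ep^{-q}$ are exactly those in $(1,3/2]$.
For every $p$ there is such a conductivity for which switching the control off
on suitable time sets of arbitrarily small measure raises the cost above
$c\ep^{-p}$. Finally, let $\sigma$ be a concave modulus of continuity.
Convergence to an $L^2$ boundary control, in the sense of transposition, holds
for all these conductivities with parabolic modulus $\sigma$ and boundary value
$1$ if and only if $\int_0^1\sigma(r)^2\,dr/r<\infty$.
\end{abstract}

\section{Introduction and statement of the main results}

Fix $T>0$ and $\alpha\in(0,2)$. For $0<\ep<1/4$, write
\[
Q=(0,T)\times(0,1),\qquad \omega_\ep=(1-\ep,1),\qquad
Q_\ep=(0,T)\times\omega_\ep .
\]
Given a region $D\subset Q$, we study the null control problem
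\begin{equation}\label{dcp}
\begin{cases}
u_t-(a(t,x)u_x)_x=h\mathbf 1_D & \text{in }Q,\\
u(t,1)=0,\\
u(t,0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha u_x)(t,0)=0\ \text{ if }\alpha\ge1,\\
u(0,\cdot)=u_0,\qquad u(T,\cdot)=0 .
\end{cases}
\end{equation}
When $D=Q_\ep$ and $\ep\to0$, one expects the source $h$ to turn into a
boundary condition $u(t,1)=g(t)$. Our purpose is to find how far this principle,
and the cost estimate behind it, extend to conductivities that depend on time.

The principle is due to Fabre \cite{Fa} for the wave equation and to
Chaves-Silva, Puel and Santos \cite{CPS} for the heat equation. Ara\'ujo,
Demarque and Viana \cite{ADV} proved it for $a=x^\alpha$. Both parabolic proofs
rest on an observability constant of the optimal order $\ep^{-3}$, that is, on
controls of norm $O(\ep^{-3/2})$, together with a matching trace inequality. It
is observed in \cite[Section 5.1]{ADV} that the argument adapts to the usual
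classes of degenerate coefficients $a(x)$. Letrouit \cite{Le} considered
intervals shrinking to an interior point, where the rate depends on the
arithmetic of that point. For a fixed control region, null controllability is
known for measurable time-independent coefficients \cite{AE} and, from
measurable sets, for bounded time-dependent potentials \cite{WZ,Zh}. We know of
no earlier study of the shrinking limit for time-dependent conductivities.

As in \cite{ACF}, $H^1_\alpha$ is the space of locally absolutely continuous
$u\in L^2(0,1)$ with $x^{\alpha/2}u_x\in L^2(0,1)$, $u(1)=0$ and, if $\alpha<1$,
$u(0)=0$. Solutions are variational solutions in
$C([0,T];L^2(0,1))\cap L^2(0,T;H^1_\alpha)$. We write $\|\cdot\|$ for the norm of
$L^2(0,1)$, and $X\asymp Y$ for $cY\le X\le CY$. Constants never depend on
$\ep$.

\begin{defn}[Conductivities and costs]
\begin{itemize}
\item[(I)] A function $a\in C^\infty(\R\times(0,1))$ is \emph{admissible} if
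$a=x^\alpha$ for $x\le1/2$ and, for some $\Lambda$,
$\Lambda^{-1}\le a\le\Lambda$ for $x\ge1/2$.
\item[(II)] A \emph{modulus} is a continuous, increasing, concave function
$\sigma$ on $[0,1]$ with $\sigma(0)=0$. We put
\[
S(\ep)=\int_\ep^1\sigma(r)^2\,\frac{dr}r .
\]
An admissible $a$ \emph{has modulus} $\sigma$ if, with the value $a(t,1)=1$, it
satisfies $|a(t,x)-a(t',x')|\le C\sigma(r)$ whenever $x,x'\in[1/2,1]$ and
$r=|t-t'|^{1/2}+|x-x'|\le1$.
\item[(III)] The \emph{cost} $K(D)\in[0,\infty]$ is the least $K$ such that
\eqref{dcp} can be solved with $\|h\|_{L^2(D)}\le K\|u_0\|$ for every
$u_0\in L^2(0,1)$. We set $K_\ep=K(Q_\ep)$.
\end{itemize}
\end{defn}

The boundary problem is understood by transposition, following \cite{ADV}. A
\emph{test solution} is a solution of
\begin{equation}\label{adj}
-z_t-(az_x)_x=f\ \text{ in }Q,\qquad z(T)=z^T,
\end{equation}
with the boundary conditions of \eqref{dcp}, $f\in C_c^\infty(Q)$ and
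$z^T\in C_c^\infty(0,1)$. We define $z_x(\cdot,1)$ as the limit in measure of
$-2\ep^{-2}\int_{\omega_\ep}z\,dx$. This agrees with the ordinary derivative
whenever the latter exists for almost every $t$.

\begin{defn}\label{lp}
An admissible $a$ with $a(t,1)=1$ has the \emph{limit property} if
$z_x(\cdot,1)$ exists and belongs to $L^2(0,T)$ for every test solution, and the
following holds. For each $u_0\in L^2(0,1)$ there are solutions $(u_\ep,h_\ep)$
of \eqref{dcp} with $D=Q_\ep$ such that, along a sequence $\ep\to0$,
\[
u_\ep\rightharpoonup u\ \text{ in }L^2(Q),\qquad
g_\ep:=\int_{\omega_\ep}(1-x)h_\ep\,dx\rightharpoonup g\ \text{ in }L^2(0,T),
\]
and every test solution satisfies
\begin{equation}\label{bcp}
\iint_Q uf\,dx\,dt=-\int_0^Tg(t)z_x(t,1)\,dt+\int_0^1u_0\,z(0)\,dx .
\end{equation}
\end{defn}

The first result gives bounds valid in the whole class.

\begin{thm}\label{A}
For every admissible conductivity, $K_\ep\le C\ep^{-3/2}$, and
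$\ep K_\ep\to\infty$ as $\ep\to0$.
\end{thm}

The next one shows that every intermediate exponent occurs, and that the upper
bound is very unstable. For a compact set $E\subset(0,T)$, let
\[
D_\ep(E)=\{(t,x)\in Q_\ep:\ \dist(t,E)<\ep^2\}.
\]

\begin{thm}\label{B}
Let $1<q<3/2<p$. There is an admissible conductivity such that:
\begin{itemize}
\item[(a)] $K_\ep\asymp\ep^{-q}$;
\item[(b)] for every $\delta\in(0,T)$ there is a compact $E\subset(0,T)$ with
$|E|>T-\delta$ and, for small $\ep$,
\[
c\,\ep^{-p}\le K(D_\ep(E))<\infty .
\]
Moreover, if $u_0\ge0$, $u_0\ne0$ and $\ep$ is small, every solution of
\eqref{dcp} with $D=D_\ep(E)$ satisfies $\|u\|_{L^2(Q)}\ge c(u_0)\,\ep^{-p}$.
\end{itemize}
\end{thm}

Thus, in (b), no choice of null controls makes the states converge weakly in
$L^2(Q)$. The last result identifies the continuity that the theorem of
\cite{ADV} requires.

\begin{thm}\label{C}
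Let $\sigma$ be a modulus.
\begin{itemize}
\item[(a)] Every admissible conductivity with modulus $\sigma$ satisfies
$K_\ep\ge c\,\ep^{-3/2}e^{-CS(\ep)}$. If $S(0)<\infty$, it satisfies
$K_\ep\asymp\ep^{-3/2}$ and has the limit property.
\item[(b)] If $S(0)=\infty$, there is an admissible conductivity with modulus
$\sigma$ that does not have the limit property. For this conductivity and every
$\delta\in(0,T)$, there is a compact $E\subset(0,T)$ with $|E|>T-\delta$ such
that, for small $\ep$,
\[
K_\ep\le C\ep^{-3/2}e^{-cS(\ep)},\qquad
c\,\ep^{-3/2}e^{cS(\ep)}\le K(D_\ep(E))<\infty .
\]
\end{itemize}
\end{thm}

\begin{rem}
If $\sigma(r)=|\log r|^{-\gamma}$ near $0$, the limit property holds throughout
the class exactly when $\gamma>1/2$. In (b) we prove that \eqref{bcp} has no
solution $(u,g)$ at all when $u_0\ge0$ and $u_0\neq0$, although the internal
controls are cheaper than for $a=x^\alpha$.
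\end{rem}

In the examples, heat leaves through $x=1$ according to a singular measure in
time. This mechanism comes from potential theory. Singular elliptic and
parabolic measures were constructed by Caffarelli, Fabes and Kenig \cite{CFK}
and by Fabes and Kenig \cite{FK}, and the square-Dini condition is the one found
by Fabes, Jerison and Kenig \cite{FJK} for the absolute continuity of elliptic
measure. Recent one-dimensional counterexamples to Sobolev estimates are in
\cite{DL}. Our solutions are parabolic versions of the Beurling--Ahlfors
extension \cite{BA}, applied to Riesz products. What is added here is the
control cost. To find its exact order we must show that, up to a constant, no
adjoint solution is harder to observe than the explicit one.

Section \ref{pre} contains a trace inequality and an observability criterion.
The conductivities are built, and their cost computed, in Section \ref{fam}. The
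theorems are proved in Section \ref{proofs}, and Section \ref{open} lists some
questions. A propagation lemma is proved in the Appendix.

\section{Preliminaries}\label{pre}

Let $a$ be admissible. If $(u,h)$ solves \eqref{dcp} and $z$ solves \eqref{adj}
with $L^2$ data, then
\begin{equation}\label{dual}
\iint_Quf=\iint_Dhz+\int_0^1u_0\,z(0).
\end{equation}
By the usual duality, $K(D)$ is the best constant in
$\|z(0)\|\le K\|z\|_{L^2(D)}$ for solutions with $f=0$. We fix one such test
solution $z^*$, whose final datum is nonnegative, nonzero and supported in
$(0,1/2)$. By the strong maximum principle $z^*(0,\cdot)>0$ on $(0,1)$, so
\begin{equation}\label{low}
K(D)\ge c/\|z^*\|_{L^2(D)} .
\end{equation}

We reverse time by setting $b(t,x)=a(T-t,x)$ and $v(t)=z(T-t)$. For $f=0$ this
gives
\begin{equation}\label{fw}
v_t=(bv_x)_x ,
\end{equation}
which we solve for all $t>0$. The norm $\|v(t)\|$ is nonincreasing. Near the
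controlled end we use the variable $y=1-x$ and the boxes
$B_r(t_*)=\{|t-t_*|<r^2,\ 0<y<r\}$.

\subsection{Known estimates}

Besides the maximum principle and Caccioppoli's inequality, we use three facts.

\begin{itemize}
\item[(F1)] Solutions of \eqref{fw} are smooth in the interior and continuous up
to $x=1$ for $t>0$. If $0<\tau\le1$, $t\ge t_0+\tau/2$ and $x\ge1/8$, then
$|v(t,x)|\le C\tau^{-1}\|v(t_0)\|$. See \cite[Chapter III]{LSU}.
\item[(F2)] (Local comparison theorem \cite{FGS,FSY}.) Let $r\le1/16$, and let
$v_1,v_2$ be positive solutions of \eqref{fw} in $B_{4r}(t_*)$ that vanish
continuously on $y=0$. Then, in the variables $(t,y)$,
\[
\frac{v_1}{v_2}\le C(\Lambda)\,\frac{v_1(t_*+2r^2,r)}{v_2(t_*-2r^2,r)}
\quad\text{in }B_{r/8}(t_*).
\]
\item[(F3)] If $b=x^\alpha$ and $0<\tau\le1$, then
$\|v(\tau)\|\le e^{C/\tau}\|v\|_{L^2((0,\tau)\times(1/2,3/4))}$. This follows
from the spectral inequality of \cite{BPS} and from \cite{Mi}.
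\end{itemize}

\subsection{Trace}

\begin{prop}\label{trace}
Let $a$ have modulus $\sigma$. Every test solution satisfies
\begin{equation}\label{tr1}
\|z\|_{L^2(Q_\ep)}\le C\ep^{3/2}e^{CS(\ep)}\big(\|f\|_{L^2(Q)}+\|z^T\|\big),
\end{equation}
where $C$ may depend on the support of $z^T$ but not on $f$. If $S(0)<\infty$,
then $z_x(\cdot,1)$ exists, belongs to $L^2(0,T)$, and
\begin{equation}\label{tr2}
\ep^{-3/2}\|z+(1-x)z_x(\cdot,1)\|_{L^2(Q_\ep)}\to0 .
\end{equation}
\end{prop}

\begin{proof}
Normalize the last factor in \eqref{tr1} to $1$, reverse time, and extend $f$ by
zero. Take a cutoff $\chi(y)$ equal to $1$ near $0$, supported in $[0,1/2)$, and
zero on the support of $z^T$. Put $w=\chi v$ for $t>0$ and $w=0$ for $t<0$. On
$\R\times(0,\infty)$,
\[
w_t-w_{yy}=f_1+\partial_yf_2,\qquad
f_1=\chi f-b\chi'v_y,\qquad f_2=(b-1)w_y-b\chi'v .
\]
The energy estimate bounds $v$, $w_y$ and $f_1$ in $L^2$. Take the Fourier
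transform in $t$, with dual variable $\lambda$, and let $\zeta=\sqrt{i\lambda}$,
$\operatorname{Re}\zeta=|\zeta|/\sqrt2$. The Dirichlet Green function
$\Gamma=(e^{-\zeta|y-r|}-e^{-\zeta(y+r)})/(2\zeta)$ gives
\[
(\hat w_y+\hat f_2)(y)=\int_0^1\Gamma_y(y,r)\hat f_1(r)\,dr
+\int_0^1k(y,r)\hat f_2(r)\,dr,\qquad
k=\frac\zeta2\big(e^{-\zeta|y-r|}+e^{-\zeta(y+r)}\big).
\]
Here $|\Gamma_y|\le1$, and by Young's inequality the kernel $k$ is bounded on
$L^2$, uniformly in $\zeta$. We use this for $r<2\ep$. For $y<\ep$ and $r>2\ep$
we have $|k|\le|\zeta|e^{-|\zeta|r/3}$, so $\int_{2\ep}^1r|k|^2dr\le C$. By the
Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{tr3}
\frac1\ep\iint_{y<\ep}|w_y+f_2|^2\le C\iint f_1^2+C\iint\frac{f_2^2}{\max(y,\ep)} .
\end{equation}

Let $Y_n=2^n\iint_{y<2^{-n}}w_y^2$. Since $|b-1|\le C\sigma(y)$ and
$Y_n\le2Y_{n-1}$, \eqref{tr3} gives
\[
Y_n\le C+C\sum_{j<n}\sigma(2^{-j})^2Y_j .
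\]
The discrete Gronwall lemma yields $Y_n\le Ce^{CS(2^{-n})}$. Now \eqref{tr1}
follows from Poincar\'e's inequality.

If $S(0)<\infty$, then $Y_n$ is bounded, and hence $\iint f_2^2/y<\infty$. By
\eqref{tr3}, the linear maps
\[
(f_1,f_2)\longmapsto(w_y+f_2)(t,\ep y)\in L^2(\R\times(0,1))
\]
are uniformly bounded on $L^2(dt\,dy)\times L^2(dt\,dy/y)$, for data supported
in $y\le1$. If $f_2$ vanishes near $y=0$, dominated convergence in the formula
above shows that the images converge to a function of $t$ alone. By density this
holds for all data. Since also $f_2(t,\ep y)\to0$ in $L^2$, the functions
$w_y(t,\ep y)$ converge in $L^2$ to a function of $t$. Integration in $y$ gives
the existence of $z_x(\cdot,1)$ and \eqref{tr2}.
\end{proof}

\subsection{Observability from the boundary flux}

For a general admissible coefficient, we use the flux at $x=1$ only through its
primitive in time. Given a solution $v$ of \eqref{fw}, define $V$, up to a
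constant, by
\[
V_x=v,\qquad V_t=bv_x .
\]
Then $V_t=bV_{xx}$, and $V$ is continuous up to $x=1$ for $t>0$. In what
follows,
\begin{equation}\label{J}
0<\tau\le1,\qquad[t_0,t_0+3\tau]\subset[0,T],\qquad
J=[t_0+\tau,t_0+2\tau],\qquad\Omega=\osc_{J}V(\cdot,1).
\end{equation}
Comparing $V(t,1)$ with the mean of $V(t,\cdot)$ over $\omega_r$, we find
\begin{equation}\label{flux}
\Omega\le\frac\Lambda r\iint_{J\times\omega_r}|v_x|
+2\sup_{t\in J}\int_{\omega_r}|v|\,dx .
\end{equation}
The following lemma is proved in the Appendix.

\begin{lem}\label{prop}
There are $\ell\in(0,1/24)$, $\theta_0\in(0,1)$ and $G_0$, depending only on
$\Lambda$, with this property. Let $G\ge G_0$, $0<t_1<t_2$, and either $x_0=1$
or $1/3\le x_0\le1-\ell$. Suppose that $|V|,|v|\le1$ on
$[t_1,t_2]\times[1/8,1]$ and $|V|\le e^{-G}$ on $[t_1,t_2]\times[x_0,1]$. Then
$|V|\le e^{-\theta_0G}$ on $[t_1+1/G,t_2]\times[x_0-\ell,1]$.
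\end{lem}

\begin{prop}\label{crit}
Let $v$ solve \eqref{fw}, and let $\mathcal O\ge0$, $C_1>0$ and
$\theta_1\in(0,1]$. Suppose that
\[
\Omega\le C_1\tau^{-C_1}\mathcal O^{\theta_1}\|v(t_0)\|^{1-\theta_1}
\]
for all $t_0,\tau$ as in \eqref{J}. Then $\|v(T)\|\le C\mathcal O$, where $C$
depends only on $\alpha,\Lambda,T,C_1,\theta_1$.
\end{prop}

\begin{proof}
We first show that, for some $\theta_2\in(0,1)$,
\begin{equation}\label{int}
\|v(t_0+2\tau)\|\le e^{C/\tau}\,\Omega^{\theta_2}\|v(t_0)\|^{1-\theta_2}.
\end{equation}
Normalize $\|v(t_0)\|=c\tau$, so that $|v|\le1/2$ on $J\times[1/8,1]$ by (F1).
We may assume $\Omega\le e^{-C'/\tau}$ with $C'$ large, since otherwise
\eqref{int} follows from the decay of the norm. Take any $G\ge C'/\tau$ with
$\Omega\le e^{-G}$, and choose the constant in $V$ so that
$|V(\cdot,1)|\le e^{-G}$ on $J$. Then $|V|\le1$ on $J\times[1/8,1]$.

Apply Lemma \ref{prop} with $x_0=1,1-\ell,1-2\ell,\dots$, a bounded number of
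times. We obtain $|V|\le e^{-cG}$ on $J'\times[1/3,1]$, where $J'$ is the second
half of $J$. For a cutoff $\chi$ that vanishes on $[0,1/3]$ and equals $1$ on
$[3/8,1]$, we have $\int\chi v^2dx=-\int V(\chi v)_xdx$. The energy estimate
then gives
\begin{equation}\label{small}
\|v\|_{L^2(J'\times(3/8,1))}\le Ce^{-cG}.
\end{equation}

Next let $\chi_1=1$ on $[0,3/8]$ and $\chi_1=0$ on $[1/2,1]$. The function
$\chi_1v$ solves the equation with conductivity $x^\alpha$ and source
$(x^\alpha\chi_1')'v-2(x^\alpha\chi_1'v)_x$. By \eqref{small} and the energy
estimate, it is within $Ce^{-cG}$ of a free solution in $C(J';L^2(0,1))$. It
vanishes for $x\ge1/2$, so (F3) gives $\|\chi_1v(t)\|\le e^{C/\tau-cG}$ on the
second half of $J'$. By \eqref{small}, $\|(1-\chi_1)v(t)\|$ has a bound of the
same form at one of these times. This proves \eqref{int}.

We finish with the usual iteration in time (compare \cite{Mi}). We may assume
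that $\mathcal O>0$ and $v(T)\ne0$. Put $\theta=\theta_1\theta_2$, fix
$\lambda\in(1-\theta,1)$, and let $s_j=\lambda^j\min(T,1)$ and
$m_j=\log(\|v(s_j)\|/\mathcal O)$. The hypothesis and \eqref{int}, used on
$[s_{j+1},s_j]$, give $m_j\le C\lambda^{-j}+(1-\theta)m_{j+1}$. The $m_j$ are
bounded above, so $m_0\le C\sum_j((1-\theta)/\lambda)^j<\infty$.
\end{proof}

\section{A family of conductivities and its control cost}\label{fam}

\subsection{Riesz products}

Fix integers $N\ge1$ and $L>2N$, and numbers $\vartheta\in(0,1)$ and
$\beta\in(1/2,1)$. Let $P_0,P_1,\dots$ be real $1$-periodic trigonometric
polynomials with
\begin{equation}\label{P}
\deg P_m\le N,\qquad\int_0^1P_m=1,\qquad\vartheta\le P_m\le L^{1-\beta}.
\end{equation}
Put $\Pi_n(t)=\prod_{m<n}P_m(L^mt)$. Since $\deg\Pi_n<L^n/2$, induction gives
\begin{equation}\label{L2}
\int_0^1\Pi_n=1,\qquad\int_0^1\Pi_n^2=\prod_{m<n}\int_0^1P_m^2,
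\end{equation}
and each Fourier coefficient of $\Pi_n$ is eventually constant. Hence
$\Pi_n\,dt$ converges weakly to a positive $1$-periodic measure $\mu$. In the
same way $\mu=\Pi_n\mu_n$, where $\mu_n$ is $L^{-n}$-periodic and has mass
$L^{-n}$ per period.

For $s>0$, let $n(s)$ be the least $n\ge0$ with $L^{-n}\le s$, and put
$\Pi(t,s)=\Pi_{n(s)}(t)$. By \eqref{P} and Bernstein's inequality,
$\Pi_{n+1}\asymp\Pi_n$ and $|\Pi_n'|\le CL^n\Pi_n$. Together with \eqref{P},
this gives
\begin{align}
\Pi(t',s')&\asymp\Pi(t,s)&&\text{if }s'\asymp s\text{ and }|t'-t|\le Cs,\label{d1}\\
\mu(I)&\asymp|I|\,\Pi(t,|I|)&&\text{if $I$ is an interval and }t\in I,\label{d2}\\
\Pi(t,\kappa s)&\le C\kappa^{\beta-1}\Pi(t,s)&&\text{if }0<\kappa<1.\label{d3}
\end{align}

\subsection{An explicit solution}

For $k\in C_c^\infty(\R)$, a function of the variable $\xi$, define
\[
\av k(t,s)=\frac1s\int k\Big(\frac{t'-t}s\Big)\,d\mu(t').
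\]
This is smooth for $s>0$, and
\begin{equation}\label{der}
s\,\partial_t\av k=-\av{k'},\qquad s\,\partial_s\av k=-\av{(\xi k)'} .
\end{equation}
By \eqref{d1} and \eqref{d2}, $|\av k|\le C_k\Pi$, and $\av k\asymp\Pi$ if
$k\ge0$ and $k\ne0$.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and
$\chi=0$ on $[2,\infty)$. For $0<\kappa<1/2$, consider the following kernels,
all supported in $(0,2]$:
\begin{gather*}
k_0=-4\xi^{1/2}\chi'\ge0,\qquad
k_1=\xi^{-3/2}\big(\chi(\xi)-\chi(\xi/\kappa)\big)\ge0,\\
k_2=2\xi k_1-4(\xi^2k_1)'=-4\xi^{1/2}(\xi^{3/2}k_1)'
=k_0(\xi)-\kappa^{-1/2}k_0(\xi/\kappa).
\end{gather*}
The kernel $k_2$ changes sign. However, by \eqref{d3},
\[
\av{k_2}(t,s)=\av{k_0}(t,s)-\kappa^{1/2}\av{k_0}(t,\kappa s)
\ge\big(c-C\kappa^{\beta-1/2}\big)\Pi(t,s),
\]
with $c$ and $C$ independent of $\kappa$. As $\beta>1/2$, we can fix $\kappa$ so
small that $\av{k_2}\asymp\Pi$. Note that $\int k_2=2\int\xi k_1>0$. Let
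$\nu=\int k_1/\int k_2$, and define
\[
\phi(t,y)=2\nu y\,\av{\xi k_1}(t,\nu y^2),\qquad
A(t,y)=\frac{\av{k_1}(t,\nu y^2)}{\nu\av{k_2}(t,\nu y^2)} .
\]
From \eqref{der}, with all brackets evaluated at $(t,\nu y^2)$,
\[
\phi_y=\nu\av{k_2}>0,\qquad
\phi_t=-\frac2y\av{(\xi k_1)'}=\partial_y\av{k_1}=(A\phi_y)_y .
\]
Moreover, for $0<y\le1/2$,
\begin{equation}\label{phi}
A\asymp1,\qquad y|A_y|\le C,\qquad\phi\asymp y\,\Pi(t,y^2),\qquad
cy^C\le\phi\le Cy^{2\beta-1}.
\end{equation}

Take a smooth $\chi_0(x)$ with values in $[0,1]$, equal to $0$ for $x\le1/2$ and
to $1$ for $x\ge3/4$, and set
\begin{equation}\label{coef}
b(t,x)=\chi_0(x)A(t,1-x)+(1-\chi_0(x))x^\alpha,\qquad a(t,x)=b(T-t,x).
\end{equation}
Then $a$ is admissible, and $\phi$ is a positive solution of \eqref{fw} in
$0<y<1/4$ that vanishes continuously at $y=0$.

The data of a test solution vanish in a strip $y\le y_1$, with $y_1\le1/4$. On
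$y=y_1$ the solution is bounded and $\phi\ge c$. The maximum principle therefore
gives
\begin{equation}\label{cmp}
|z(T-t,1-y)|\le C_z\,\phi(t,y)\qquad(0\le t\le T,\ 0<y\le y_1).
\end{equation}
For $z=z^*$ we may take $y_1=1/4$.

\subsection{The order of the cost}

\begin{prop}\label{cost}
For the conductivity \eqref{coef}, $K_\ep\asymp1/\Theta_\ep$, where
\[
\Theta_\ep^2=\ep^3\prod_{m<n(\ep^2)}\int_0^1P_m^2 .
\]
\end{prop}

\begin{proof}
\emph{Step 1: the size of $\phi$.} Since $\phi$ increases with $y$, \eqref{d1}
and \eqref{phi} give
\begin{equation}\label{slice}
\int_0^\ep\phi(t,y)^2dy\asymp\ep^3\,\Pi(t,\ep^2)^2 .
\end{equation}
By \eqref{L2} and \eqref{cmp}, $\|z^*\|_{L^2(Q_\ep)}\le C\Theta_\ep$. Hence
$K_\ep\ge c/\Theta_\ep$ by \eqref{low}.

We also need a local lower bound. For every $t_*$ and $\rho<1/4$,
\begin{equation}\label{loc}
\|\phi\|_{L^2(B_\rho(t_*)\cap\{y<\ep\})}\ge c\rho^C\Theta_\ep .
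\end{equation}
Indeed, suppose first that $\ep\le\rho$, and put $j=n(\rho^2)\le n=n(\ep^2)$.
Then $\Pi_j\ge\vartheta^j$, while $\Pi_n/\Pi_j$ is $L^{-j}$-periodic with mean
square $\prod_{j\le m<n}\int_0^1P_m^2\ge L^{-j}\int_0^1\Pi_n^2$. Therefore
\[
\int_{|t-t_*|<\rho^2}\Pi_n^2\,dt\ge(\vartheta/L)^{2j}\int_0^1\Pi_n^2\,dt ,
\]
and \eqref{loc} follows from \eqref{slice}. If $\ep>\rho$, use the case
$\ep=\rho$ and the bounds $\Theta_\rho\ge\rho^{3/2}$, $\Theta_\ep\le C$.

\emph{Step 2: the quotient $\psi=v/\phi$.} Let $v$ solve \eqref{fw}. Take
$t_0,\tau,J$ as in \eqref{J}, with $v(t_0)\neq0$, and let $t_*\in J$ and
$r_0=\sqrt\tau/20$. The solution starting from $|v(t_0)|$ dominates $|v|$.
Compare it with $\phi$ by (F2), with $r=r_0$. By (F1) and \eqref{phi}, we get
$|\psi|\le C\tau^{-C}\|v(t_0)\|$ in $B_{r_0/8}(t_*)$.

Now suppose that $m_-<\psi<m_+$ in $B_{4r}(t_*)$, where $4r\le r_0/8$. One of
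the positive solutions $v-m_-\phi$ and $m_+\phi-v$ is at least
$(m_+-m_-)\phi/2$ at $(t_*-2r^2,r)$. Call it $v_2$, and apply (F2) with
$v_1=\phi$. Since $\phi(t_*+2r^2,r)\asymp\phi(t_*-2r^2,r)$, we obtain
$v_2\ge c(m_+-m_-)\phi$ in $B_{r/8}(t_*)$. So the oscillation of $\psi$ drops by
a fixed factor from $B_{4r}(t_*)$ to $B_{r/8}(t_*)$. Iterating, we find
$\gamma>0$ and $M=C\tau^{-C}\|v(t_0)\|$ such that
\begin{equation}\label{hol}
\sup_{B_r(t_*)}|\psi|\le M,\qquad\osc_{B_r(t_*)}\psi\le Mr^\gamma
\qquad(t_*\in J,\ r\le r_0/8).
\end{equation}
In particular $\psi$ has a continuous boundary value $\psi_0(t)$ at $y=0$. Let
$m=\max_J|\psi_0|$.

\emph{Step 3: the flux.} Divide $J$ into equal intervals $I$ of small length
$r^2$, with midpoints $t_I$. By Caccioppoli's inequality, \eqref{d2},
\eqref{phi} and \eqref{hol},
\[
\frac1r\iint_{I\times\omega_r}|v_x|\le Cr\sup_{B_{2r}(t_I)}|v|
\le C\int_I\big(|\psi_0|+Mr^\gamma\big)\,d\mu .
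\]
Sum over $I$ and let $r\to0$ in \eqref{flux}. This gives
\begin{equation}\label{mu}
\Omega\le C\int_J|\psi_0|\,d\mu\le Cm .
\end{equation}

\emph{Step 4: conclusion.} Suppose $m>0$. Choose $t_*\in J$ with
$|\psi_0(t_*)|=m$, and let $\rho=\frac{r_0}8\big(\frac m{2M}\big)^{1/\gamma}$. By
\eqref{hol}, $|v|\ge m\phi/2$ in $B_\rho(t_*)$. Thus \eqref{loc} yields
\[
\mathcal O:=\|v\|_{L^2(Q_\ep)}/\Theta_\ep\ge c\,\tau^Cm\,(m/M)^C .
\]
With \eqref{mu}, this is the hypothesis of Proposition \ref{crit}, with
constants independent of $v$ and $\ep$. If $m=0$ or $v(t_0)=0$, that hypothesis
is trivial. Hence $K_\ep\le C/\Theta_\ep$.
\end{proof}

\begin{lem}\label{off}
Let $a$ be given by \eqref{coef}, and let $(e_n)$ be positive numbers such that
$\sup_n\Pi_n(t)/e_n<\infty$ for almost every $t$. For each $\delta\in(0,T)$
there is a compact $E\subset(0,T)$, with $|E|>T-\delta$, for which the following
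holds. If $u_0\ge0$, $u_0\ne0$ and $\ep$ is small, every solution of \eqref{dcp}
with $D=D_\ep(E)$ satisfies
\[
\|h\|_{L^2(D)}\ge c(u_0)\,\frac{\ep^{-3/2}}{e_{n(\ep^2)}},\qquad
\|u\|_{L^2(Q)}\ge c(u_0)\,\frac{\ep^{1/2}}{e_{n(\ep^2)}} .
\]
\end{lem}

\begin{proof}
The compact sets $\{t\in[1/j,T-1/j]:\ \Pi_n(T-t)\le je_n\text{ for all }n\}$
increase with $j$ and cover almost all of $(0,T)$. Let $E$ be one of them with
$|E|>T-\delta$. By \eqref{d1}, \eqref{cmp} and \eqref{slice},
\begin{equation}\label{zE}
\|z^*\|_{L^2(D_{3\ep}(E))}\le C\ep^{3/2}e_{n(\ep^2)} .
\end{equation}
By \eqref{dual}, $-\iint_Dhz^*=\int_0^1u_0z^*(0)>0$. This proves the first bound.

For the second, take a product cutoff $\zeta(t,x)$, equal to $1$ on $D_\ep(E)$
and zero outside $D_{2\ep}(E)$, with
$|\zeta_t|+|\zeta_x|^2+|\zeta_{xx}|\le C\ep^{-2}$. For small $\ep$, the function
$\zeta z^*$ vanishes at $t=0$ and $t=T$, and it solves \eqref{adj} with
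\[
f=-\zeta_tz^*-2a\zeta_xz^*_x-(a\zeta_x)_xz^* .
\]
On the support of $\zeta_x$ we have $y\ge\ep$, so $|a_x|\le C/\ep$ by
\eqref{phi}. Caccioppoli's inequality and \eqref{zE} give
$\|f\|_{L^2(Q)}\le C\ep^{-1/2}e_{n(\ep^2)}$. Finally, \eqref{dual} applied to
$\zeta z^*$ reads $\iint_Quf=\iint_Dhz^*=-\int_0^1u_0z^*(0)$.
\end{proof}

\section{Proof of the main results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{A}]
Poincar\'e's inequality gives
$\|z^*\|_{L^2(Q_\ep)}\le\ep\|z_x^*\|_{L^2(Q_\ep)}=o(\ep)$. Hence
$\ep K_\ep\to\infty$ by \eqref{low}. For the upper bound, let $v$ solve
\eqref{fw}. Caccioppoli's inequality gives
\[
\sup_{t\in J}\int_{\omega_{\ep/2}}v^2\,dx+\iint_{J\times\omega_{\ep/2}}v_x^2
\le C\tau^{-1}\ep^{-2}\|v\|_{L^2(Q_\ep)}^2 .
\]
By \eqref{flux} with $r=\ep/2$, we get $\Omega\le C\tau^{-1}\mathcal O$, where
$\mathcal O=\ep^{-3/2}\|v\|_{L^2(Q_\ep)}$. Proposition \ref{crit} completes the
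proof.
\end{proof}

If $E\ne\emptyset$, the region $D_\ep(E)$ contains a cylinder
$(t_1,t_2)\times\omega_\ep$. Theorem \ref{A}, applied on that time interval,
shows that $K(D_\ep(E))<\infty$ for every admissible conductivity.

\begin{proof}[Proof of Theorem \ref{B}]
Let $W_j(t)=c_j\cos^{2j}(\pi t)$, where $c_j=4^j/\binom{2j}j$. This polynomial
has degree $j$ and mean $1$, and $\sqrt{\pi j}\le c_j\le2\sqrt j$. Hence
$\int_0^1W_j^2=c_j^2/c_{2j}\ge\sqrt j$. For large $N$, put
\[
L=5N,\qquad N'=\lceil\log^2N\rceil,\qquad\vartheta=4^{-N'},
\]
and let every $P_m$ be equal to
\[
P=\vartheta+(1-\vartheta)\big(\lambda W_N+(1-\lambda)W_{N'}\big),
\qquad0\le\lambda\le1 .
\]
Since $P\le2\sqrt N<\sqrt L$, condition \eqref{P} holds for some $\beta>1/2$.

The integral $\int_0^1P^2$ is at most $2\sqrt{N'}$ for $\lambda=0$ and at least
$\sqrt N/2$ for $\lambda=1$. As $0<3/2-q<1/2$, for large $N$ we can choose
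$\lambda$ so that $\int_0^1P^2=L^{3/2-q}$. Since $L^{n(\ep^2)}\asymp\ep^{-2}$,
we get $\Theta_\ep\asymp\ep^q$. Proposition \ref{cost} gives (a).

On $[1/3,2/3]$ we have $P\le3\sqrt N\,4^{-N'}$. So, for large $N$ and every
$\lambda$,
\[
\int_0^1\log P\le\log(3\sqrt N)-\tfrac13N'\log4<-p\log L .
\]
The map $t\mapsto Lt\pmod1$ is ergodic. By Birkhoff's theorem,
$n^{-1}\log\Pi_n\to\int_0^1\log P$ almost everywhere. Lemma \ref{off} therefore
applies with $e_n=L^{-pn}$, and $e_{n(\ep^2)}\le\ep^{2p}$. Both of its bounds
are at least $c(u_0)\ep^{-p}$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
(a) The lower bound follows from \eqref{low} and \eqref{tr1}. Let $S(0)<\infty$.
Then $K_\ep\asymp\ep^{-3/2}$ by Theorem \ref{A}. Choose null controls with
$\|h_\ep\|_{L^2(Q_\ep)}\le C\ep^{-3/2}\|u_0\|$. By the Cauchy--Schwarz
inequality, $g_\ep$ is bounded in $L^2(0,T)$. By \eqref{dual} and \eqref{tr1}
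with $z^T=0$, $u_\ep$ is bounded in $L^2(Q)$. Extract weak limits $g$ and $u$.
For every test solution, \eqref{tr2} gives
\[
\iint_{Q_\ep}h_\ep z=-\int_0^Tg_\ep(t)\,z_x(t,1)\,dt+o(1).
\]
Hence \eqref{dual} tends to \eqref{bcp}.

(b) Take $N=1$, $L=5$ and
\[
P_m(t)=1+\eta_m\cos2\pi t,\qquad\eta_m=\frac{\sigma(5^{-m/2})}{2\sigma(1)} .
\]
Then $1/2\le P_m\le3/2<\sqrt5$, so \eqref{P} holds. Let $a$ be given by
\eqref{coef}.

\emph{The modulus.} We claim that
\begin{equation}\label{canc}
|\av k(t,s)|\le C_k\,\eta_n\,\Pi(t,s)\qquad
\text{if }\textstyle\int k=0\text{ and }n=n(s).
\end{equation}
By concavity, $\eta_m\le5^{(n-m)/2}\eta_n$ for $m<n$. Hence
$|\Pi_n'/\Pi_n|\le C\eta_n5^n$. So replacing $\mu=\Pi_n\mu_n$ by
$\Pi_n(t)\mu_n$ in $\av k$ produces an error $O(\eta_n\Pi)$. The nonconstant
Fourier coefficients of $\mu_n$ lie at multiples of $5^n$. Each is zero or a
product of numbers $\eta_m/2$ with $m\ge n$, and so is at most $\eta_n$. Since
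$\hat k(0)=0$ and $5^ns\ge1$,
\[
\Big|\frac1s\int k\Big(\frac{t'-t}s\Big)d\mu_n(t')\Big|
\le\eta_n\sum_{j\ne0}|\hat k(j5^ns)|\le C_k\eta_n .
\]
This proves \eqref{canc}.

Apply \eqref{canc} to $k_1-\nu k_2$, and to $k_i'$ and $(\xi k_i)'$ for $i=1,2$.
With \eqref{der} and $\eta_{n(\nu y^2)}\le C\sigma(y)$, we get
\[
|A-1|+y|A_y|+y^2|A_t|\le C\sigma(y).
\]
Consider two points at parabolic distance $r$. If both have $y\le2r$, use the
bound on $A-1$. Otherwise both have $y\ge r$, and we use the derivative bounds
and $\sigma(y)/y\le\sigma(r)/r$. In either case the values of $A$ differ by at
most $C\sigma(r)$. Since $\sigma(r)\ge\sigma(1)r$, it follows that $a$ has
modulus $\sigma$.

\emph{The costs.} Put $\Sigma_n=\sum_{m<n}\eta_m^2$. By monotonicity of $\sigma$,
$\Sigma_{n(\ep^2)}\ge cS(\ep)$, so $\Sigma_n\to\infty$. As
$\int_0^1P_m^2=1+\eta_m^2/2$, Proposition \ref{cost} gives
$K_\ep\le C\ep^{-3/2}e^{-cS(\ep)}$.

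From $\log(1+r)\le r-r^2/4$ for $|r|\le1/2$, we obtain
\[
\log\Pi_n(t)\le-\frac{\Sigma_n}8
+\sum_{m<n}\Big(\eta_m\cos(2\pi5^mt)-\frac{\eta_m^2}8\cos(4\pi5^mt)\Big).
\]
Divide the $m$-th term of the last sum by $\Sigma_{m+1}$. Since
$\sum\eta_m^2/\Sigma_{m+1}^2<\infty$, the result is a lacunary series with
square-summable coefficients. It converges almost everywhere by Kolmogorov's
theorem \cite[Chapter V]{Zy}. By Kronecker's lemma the last sum is $o(\Sigma_n)$
almost everywhere. Lemma \ref{off} applies with $e_n=e^{-\Sigma_n/9}$, and gives
the lower bound for $K(D_\ep(E))$.

\emph{Failure of the limit property.} We have just seen that $\Pi_n\to0$ almost
everywhere. By \eqref{phi} and \eqref{cmp}, every test solution has
$z_x(t,1)=0$ for almost every $t$. For $z=z^*$, identity \eqref{bcp} becomes
$\int_0^1u_0z^*(0)=0$. This is false when $u_0\ge0$ and $u_0\ne0$.
\end{proof}

\section{Further extensions and open questions}\label{open}

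\subsection{Boundary controls on a null set of times}

Theorem \ref{C}(b) concerns controls in $L^2(0,T)$, as in \cite{ADV}. A different
kind of boundary control survives. For the conductivities \eqref{coef},
\eqref{mu} and Proposition \ref{crit} give
$\|v(T)\|\le C\int_0^T|\psi_0|\,d\mu$. By the Hahn--Banach theorem, for each
$u_0$ there is $g\in L^\infty(\mu)$ such that
\[
\int_0^1u_0\,v(T)\,dx=-\int_0^Tg\,\psi_0\,d\mu
\]
for all solutions of \eqref{fw} with $v(0)\in C_c^\infty(0,1)$. In the examples
of Section \ref{proofs}, $\mu$ is singular, by \eqref{d2} and because
$\Pi_n\to0$ almost everywhere. This control thus acts on a set of times of
Lebesgue measure zero. We have not identified the limit of the internal
controls of minimal $L^2$ norm.

\subsection{Dependence on the ellipticity constant}

In Theorem \ref{B}, $\Lambda$ depends on $p$ and $q$. We do not know the extreme
exponents for a given $\Lambda$. Nor have we proved an upper bound for
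$K(D_\ep(E))$ that matches Theorem \ref{C}(b).

\subsection{Time dependence at the degenerate end}

Admissible conductivities equal $x^\alpha$ near $0$, which is what allows the
use of (F3). It would be interesting to find the possible exponents for controls
in $(0,\ep)$ when $a/x^\alpha$ oscillates in time up to $x=0$.

\appendix
\section{Appendix}

We prove Lemma \ref{prop}. The argument uses a Lyapunov functional of
Zelenyak's type \cite{Ze}, with a logarithmic density in the spirit of Moser
\cite{Mo}. No derivative of $b$ appears.

\emph{Step 1: localization.} Let $\zeta(x)$ be smooth, with $0\le\zeta\le1$,
$\zeta=0$ on $[0,1/8]$ and $\zeta=1$ on $[1/4,1]$. For $G\ge3$, put
\[
w=\zeta^GV,\qquad\xi=w_x,\qquad\delta=e^{-G},\qquad
R=(G^2w^2+\xi^2+\delta^2)^{1/2}.
\]
Then $\xi=0$ at $x=1/8$ and at $x=1$, and $0\le\log(R/\delta)\le CG$. We claim
that
\begin{equation}\label{err}
|w_t-b\xi_x|=b\,\big|2(\zeta^G)'v+(\zeta^G)''V\big|\le CGR .
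\end{equation}
Where $\zeta\ge e^{-2}$, this follows from $|(\zeta^G)'|\le CG\zeta^G$,
$|(\zeta^G)''|\le CG^2\zeta^G$ and $\zeta^G|v|\le|\xi|+CG|w|$. Elsewhere the
left side is at most $CG^2e^{-2G}\le CG\delta$.

\emph{Step 2: the functional.} Regard $R$ as a function of $(w,\xi)$, and define
the smooth functions
\[
Z=\int_0^\xi R(w,\xi')^{-2}d\xi',\qquad
\Phi=\xi Z-\log\frac R\delta,\qquad
H=\frac{\log(R/\delta)}{R^2-\delta^2}.
\]
Direct differentiation gives
\begin{equation}\label{ids}
\Phi_\xi=Z,\qquad\Phi_w=\xi Z_w-\frac{G^2w}{R^2},\qquad
(wH)_w+(\xi H)_\xi=\frac1{R^2}.
\end{equation}
With integrals over $(1/8,1)$, let
\[
\mathcal F(t)=\int\Phi(w,\xi)\,dx,\qquad
\mathcal D(t)=\int\frac{\xi_x^2}{R^2}\,dx .
\]
Since $\xi_t=(w_t)_x$ and $Z$ vanishes at both ends, integration by parts gives
\[
\mathcal F'=\int w_t\big(\Phi_w-\partial_x[Z(w,\xi)]\big)dx
=-\int\frac{w_t(\xi_x+G^2w)}{R^2}\,dx .
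\]
This is justified by mollifying $w$ in time, because $w,\xi$ are continuous and
$w_t,\xi_x\in L^2$. By \eqref{err} and $G^2|w|\le GR$,
\begin{equation}\label{F1}
\mathcal F'\le-\frac{\mathcal D}{2\Lambda}+CG^2 .
\end{equation}

To bound $\mathcal F$ itself, let $\Psi=w\int_0^\xi H(w,\xi')\,d\xi'$. By
\eqref{ids}, $\Psi_w=Z-\xi H$. Hence
$\partial_x[\Psi(w,\xi)]=\xi Z-H\xi^2+Hw\xi_x$. As $\Psi$ vanishes at both ends,
\[
\mathcal F=-\int Hw\,(\xi_x+G^2w)\,dx .
\]
Now $HG^2w^2\le\log(R/\delta)\le CG$. Also $H|w|\le C/R$. Indeed, if
$R^2\ge2\delta^2$, then $H\le CG/R^2$ and $|w|\le R/G$. Otherwise
$H\le1/(2\delta^2)$ and $|w|\le\delta$. Thus
\begin{equation}\label{F2}
|\mathcal F|\le C\big(G+\mathcal D^{1/2}\big).
\end{equation}

\emph{Step 3: a good time.} Fix $\bar t\in[t_1+1/G,t_2]$, and let
$\eta(t)=\sin(\pi G(\bar t-t))$ on $I=[\bar t-1/G,\bar t\,]$. Multiply
\eqref{F1} by $\eta^2$, integrate by parts, and use \eqref{F2}:
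\[
\int_I\eta^2\mathcal D\le CG+CG^{1/2}\Big(\int_I\eta^2\mathcal D\Big)^{1/2}.
\]
So $\int_I\eta^2\mathcal D\le CG$. Since $\int_I\eta^2=1/(2G)$, there is
$t_*\in I$ with $\mathcal D(t_*)\le CG^2$.

We have $|\partial_x\log R|\le G+|\xi_x|/R$. At time $t_*$, therefore, $\log R$
varies by at most $CG\sqrt\ell$ on intervals of length $3\ell$. Fix $\ell$ so
small that this is at most $G/4$. There is $x_*\in[x_0,x_0+\ell]$ with
$|v(t_*,x_*)|\le2\delta/\ell$: take $x_*=1$ if $x_0=1$, and use the mean value
theorem otherwise. Then $R(t_*,x_*)\le(G+2/\ell+1)\delta$. As $w=V$ on
$[x_0-2\ell,1]$, for large $G$ we obtain
\[
|V(t_*,x)|\le e^{-G/2}\qquad\text{for }x_0-2\ell\le x\le x_0 .
\]

\emph{Step 4: from $t_*$ to $\bar t$.} Let $\kappa=\ell/(2\Lambda)$. The function
\[
U=e^{-G/2}+\exp\big(\Lambda\kappa^2G^2(t-t_*)-\kappa G(x-x_0+2\ell)\big)
\]
satisfies $U_t\ge bU_{xx}$. It dominates $|V|$ on the parabolic boundary of
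$[t_*,\bar t\,]\times[x_0-2\ell,x_0]$, and hence inside. Since
$\bar t-t_*\le1/G$,
\[
|V(\bar t,x)|\le e^{-G/2}+e^{-\ell^2G/(4\Lambda)}
\qquad\text{for }x_0-\ell\le x\le x_0 .
\]
The lemma follows, with $\theta_0=\ell^2/(8\Lambda)$ and $G_0$ large. \qed

\end{document}
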